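\documentclass[pre,aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{On the approximation of arbitrary collective dynamics by identical phase oscillators and integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take any smooth vector field that points into a compact domain of $\mathbb R^d$. We prove that $d$ rescaled order parameters of a population of identical, globally coupled oscillators can be made to obey it, up to an arbitrarily small error in the vector field, for all positive times and from an open set of initial conditions. This holds in three settings: the Kuramoto-Daido model in the thermodynamic limit, with a suitable $C^\infty$ coupling function and sufficiently regular initial densities; leaky integrate-and-fire neurons with a suitable inhibitory pulse, made of a $\delta$-spike and a smooth tail; and $\delta$-coupled oscillators with a suitable phase response curve. In the last two settings one design works for all large sizes and all weak couplings. No clusters form. Near a prescribed hyperbolic attractor with $m$ unstable directions, every solution has at least $m$ exponentially growing directions.
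\end{abstract}

\maketitle

\section{Introduction}

Identical units, one variable per unit and all-to-all coupling make up the simplest model of an oscillator population. The two usual versions are the Kuramoto-Daido model \cite{Kuramoto,Daido}, specified by a coupling function, and the integrate-and-fire network \cite{Abbott}, specified by a neuron and a pulse.

Politi and Rosenblum \cite{PR} asked how much of the observed phenomenology depends on the choice of model. Building on Ref.~\cite{Golomb}, they showed perturbatively and numerically that weakly coupled leaky integrate-and-fire (LIF) neurons, Kuramoto-Daido oscillators and $\delta$-coupled oscillators behave almost identically in three regimes: the splay state, full synchrony, and self-consistent partial synchronization \cite{vV}. The wider question is which regimes each model class can produce at all.

Sinusoidal coupling confines the motion to three dimensions \cite{WS}. A second harmonic allows partial synchronization \cite{CPR}, and further harmonics can be used to design cluster states \cite{design}. Simulations show chaos in small ensembles \cite{Bick} and in quadratic integrate-and-fire neurons with delay \cite{PM}. For a smooth distribution of Kuramoto-Daido oscillators they show a long chaotic transient \cite{CP}. Each of these works concerns a particular kind of regime.

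In this paper we prove that the three classes compared in Ref.~\cite{PR} can each approximate \emph{every} finite-dimensional dynamics with a trapping region, and can do so forever. The prescribed equation is obeyed by the order parameters, while the phases stay spread over the whole circle. For LIF networks the neuron is fixed in advance and only the pulse is designed.

There are two obstacles. The first is that only the linear spectrum of the splay state can be chosen, and the nonlinear terms are then fixed. We show that a truncated Burgers equation with adjustable linear growth rates already approximates any vector field. The second is that, for a smooth coupling function, the damping of the $k$th harmonic decays faster than any power of $k$. There is no spectral gap, so centre manifold theory does not apply. We control the high harmonics in a coordinate that moves with the smoothed density.

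Realizing vector fields inside evolution equations goes back to Fiedler and Pol\'a\v{c}ik \cite{Polacik}. Its combination with fast-slow systems and neural-network approximation is due to Vakulenko \cite{Vakulenko}, and circuits of quadratic interactions were used by Tao \cite{Tao}. Those constructions adjust spatial inhomogeneities, connection weights or the nonlinearity, none of which is free here. Our high-frequency estimate is in the spirit of Alinhac's paracomposition \cite{Alinhac}. Quantile variables for pulse-coupled populations appear in Ref.~\cite{quantile}.

Section II introduces the models and states the results. Section III treats their common amplitude equation. Sections IV and V deal with phase oscillators and with pulse-coupled networks. Open problems are listed in Sec.~VI, and the technical estimates are proved in three appendices.

\section{Collective regimes and model classes}

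Phases have period $2\pi$. We write $\langle h\rangle$ for the mean over the circle, $h_k=\langle h\,\ee^{-\ii k\phi}\rangle$, and $(G*h)_k=G_kh_k$. Smooth means $C^\infty$.

\subsection{Prescribed collective dynamics}

A \emph{target} is a compact domain $D\subset(0,\infty)^d$ with smooth boundary, together with a smooth vector field $f$ that points strictly inward on $\partial D$. Positivity of the coordinates can always be arranged by a translation. Every smooth flow on a closed manifold is contained in a target: embed the manifold and make the normal directions attracting.

Let $R_k$ be the modulus of the $k$th order parameter. A model \emph{realizes} the target with accuracy $\eta$ on a set $\mathcal U$ of initial conditions if there are an integer $k_0\ge1$ and constants $\Lambda,\omega>0$ such that
\begin{equation}\label{eq:real}
x=\Lambda\,(R_{k_0},R_{3k_0},\dots,R_{(2d-1)k_0})
\quad\text{satisfies}\quad
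x\in D,\qquad |\omega^{-1}\dot x-f(x)|\le\eta
\end{equation}
at all times along every solution starting in $\mathcal U$, and the initial values of $x$ are $\eta$-dense in $D$.

To express instability we use quadratic forms, as in Ref.~\cite{Lewowicz}. A vector field is \emph{$m$-expanding} on a compact set if there are $\kappa>0$ and a smooth family of quadratic forms $Q_x$, each positive definite on some $m$-dimensional subspace, such that
\begin{equation}\label{eq:cone}
\dot Q-2\kappa Q\quad\text{is positive definite.}
\end{equation}
Here $\dot Q$ is the derivative along the variational equation. The property is $C^1$-open. It holds near any hyperbolic attractor with $m$ unstable directions (Appendix~\ref{app:hyp}).

\subsection{The Kuramoto-Daido model}

In the thermodynamic limit, the equations $\dot\phi_i=N^{-1}\sum_jG(\phi_i-\phi_j)$ become
\begin{equation}\label{eq:KD}
\partial_tP+\partial_\phi\,(P\;G*P)=0,\qquad \langle P\rangle=1,\qquad R_k=|P_k| .
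\end{equation}
The splay state $P=1$ has eigenvalues $-\ii kG_k$. Put
\[
a(s)=\exp\big[-(\log|s|)^{3/2}\big]\quad(|s|\ge1),\qquad a(0)=1,
\]
and let $\mathcal B$ be the Banach space with norm $\sup_k|h_k|\,a(k)^{-8}$. Its elements are smooth, and it contains all analytic functions.

\begin{theorem}\label{th:KD}
Fix a target and $\eta>0$. Let $G^0$ be a smooth coupling function with $\mathrm{Re}(\ii kG^0_k)\ge0$ for all $k$. Every $C^\infty$ neighbourhood of $G^0$ contains a $G$ for which Eq.~\eqref{eq:KD} realizes the target with accuracy $\eta$ on an open set of probability densities in $\mathcal B$.

These solutions satisfy $|P-1|\le\eta$ and are bounded in every $C^r$, uniformly for $t\ge0$. If $f$ is $m$-expanding on $D$, each of them has an $m$-dimensional space of infinitesimal perturbations that grow exponentially in $L^2$.
\end{theorem}

For example, $G^0$ may be the repulsive Kuramoto coupling $\sin\phi$. Any instability in the theorem is purely collective. Within one solution, the distance between neighbouring oscillators changes by the factor $P(\phi(0),0)/P(\phi(t),t)$, which stays close to one.

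\subsection{Integrate-and-fire models}

Consider $N$ potentials obeying
\begin{equation}\label{eq:IF}
\dot U_j=F(U_j)+\frac gN\sum_l S(t-t_l),\qquad S=S_0\,\delta+S_1 .
\end{equation}
Here $F>0$ is smooth, $S_0=\pm1$, and $S_1$ is smooth with compact support in $(0,2\pi)$. A neuron that reaches $U=1$ is reset to $0$ and emits a pulse, which all neurons receive, itself included. The $t_l$, $l\ge0$, are the successive spike times of the population. Initially no pulse is in transit.

The time unit makes the free period equal to $2\pi$. The phase is $\phi=\int_0^U\dd U'/F$, and the phase response curve is $\Gamma(\phi)=1/F(U)$.

The $n$th \emph{round} consists of the spikes $nN\le l<(n+1)N$. Its order parameters are $R_k(n)=|N^{-1}\sum_l\ee^{-\ii kt_l}|$, with the sum over the round. For this model Eq.~\eqref{eq:real} is required for $n\ge1$, with $\dot x$ meaning $x(n+1)-x(n)$.

\begin{theorem}\label{th:IF}
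Fix a target and $\eta>0$, and consider either of two cases.

(a) The neuron is given, with $F(0)\ne F(1)$ and $\Gamma_k\ne0$ for all $k\neq0$. The pulse is to be chosen, everywhere of the sign of $F(1)-F(0)$ or zero.

(b) The pulse $S=\delta$ is given, and $F$ is to be chosen.

In both cases there are a choice and constants $g_0,N_0$ such that, for all $0<g\le g_0$ and all $N\ge N_0$, the network realizes the target with accuracy $\eta$ on an open set of initial potentials. Here $k_0=1$, and $\Lambda$ and $\omega/g$ do not depend on $g$ or $N$.

Along these solutions $\pi/N\le t_{l+1}-t_l\le3\pi/N$ for all $l$. If $f$ is $m$-expanding on $D$, each of them has an $m$-dimensional space of infinitesimal perturbations whose effect on the spike times grows at least like $\ee^{cgn}$, with $c>0$ independent of $g$ and $N$.
\end{theorem}

Case (a) covers every strictly monotone $F$, because $k\langle\Gamma\sin k\phi\rangle=-\langle\Gamma'(1-\cos k\phi)\rangle\ne0$. In particular it covers every LIF neuron in the oscillatory regime, for which the pulse is inhibitory.

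\section{A common amplitude equation}

Let $K$ be a finite set of positive integers and let $\ell_k=\ell_{-k}$ be real. For real functions $u=\sum_{k\in\pm K}u_k\ee^{\ii k\phi}$, consider the truncated Burgers equation
\begin{equation}\label{eq:B}
\dot u_k=B_k(u):=\ell_ku_k-\ii k\,(u^2)_k,\qquad k\in\pm K .
\end{equation}
A \emph{trap} is a compact set $\cT=\{h_1\le0,\,h_2\le0\}$ such that each smooth function $h_i$ has a strictly negative derivative along $B$ on $\cT\cap\{h_i=0\}$. By compactness, a trap is forward invariant under $\dot u=B(u)+b(t)$, and under steps $u\mapsto u+s(B(u)+b)$, whenever $|b|$ and $s>0$ are small.

\begin{proposition}\label{pr:B}
Given a target, $\eta>0$ and $k_0\ge1$, there are a set $K$ of multiples of $k_0$, rates $\ell_k$, constants $L,\omega_B>0$ and a trap $\cT$ with the following properties. The variables $x_j=L|u_{(2j-1)k_0}|$ map $\cT$ onto $D$ and its interior onto the interior of $D$. On $\cT$ one has $|\omega_B^{-1}\dot x-f(x)|<\eta$. If $f$ is $m$-expanding on $D$, then $B$ is $m$-expanding on $\cT$.
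\end{proposition}

The rest of this section is the proof. Multiplying all wave numbers and rates by $k_0$ only rescales time, so we take $k_0=1$. With $u_k=\ii z_k$ for $k>0$, Eq.~\eqref{eq:B} reads
\[
\dot z_k=\ell_kz_k+k\Big(\sum_{p+q=k}z_pz_q-2\sum_p\bar z_pz_{k+p}\Big),
\]
where all indices lie in $K$.

\subsection{Choice of the modes}

The set $K$ consists of the base modes $k_j=2j-1$, $1\le j\le d$, and of finitely many \emph{modules}. Module $\alpha=1,2,\dots$ consists of
\[
n,\quad 2n,\quad 3n,\quad 3n\pm k_j\ \ (1\le j\le d),\qquad\text{where } n=L\nu,\quad \nu=10^\alpha,
\]
and $L>6d$ is an integer.

A relation $p+q=k$ in $K$ must hold separately for the multiples of $L$ and for the offsets. Decimal digits then exclude relations between different modules. Since the $k_j$ are odd, the only triads are
\[
(n,n,2n),\quad(n,2n,3n),\quad(k_j,3n,3n+k_j),\quad(k_j,3n-k_j,3n).
\]

Set $z_{k_j}=A_j/L$, $z_{in}=b_i/n$ for $i=1,2,3$, and $z_{3n\pm k_j}=y_j^\pm/n$. Give the base modes the rate zero. Express the rates of each module through positive parameters $r,s,c_j^\pm$, independent of $L$, so that the equations become
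\begin{align}
\dot b_1&=rb_1-2\bar b_1b_2-2\bar b_2b_3,\qquad
\dot b_2=-4rb_2+2b_1^2-4\bar b_1b_3,\nonumber\\
\dot b_3&=-rs\,b_3+6b_1b_2+6\nu\sum_j(A_jy_j^--\bar A_jy_j^+),\nonumber\\
\dot y_j^+&=-\frac{36\nu^2}{rc_j^+}\,y_j^++\Big(6\nu+\frac{2k_j}L\Big)A_jb_3,\label{eq:mod}\\
\dot y_j^-&=-\frac{36\nu^2}{rc_j^-}\,y_j^--\Big(6\nu-\frac{2k_j}L\Big)\bar A_jb_3,\nonumber\\
\dot A_j&=-\frac{2k_j}{L}\sum_\alpha\nu^{-2}\,(\bar b_3y_j^++\bar y_j^-b_3).\nonumber
\end{align}
The module index is omitted throughout. For large $L$ the base modes are slow.

\subsection{Response of one module}

Put $1/L=0$ and freeze $A_j=x_j>0$. The equations
\[
\beta_1=2\beta_1\beta_2+2\beta_2\beta_3,\qquad 2\beta_2=\beta_1^2-2\beta_1\beta_3,\qquad s\beta_3=6\beta_1\beta_2
\]
have a real solution $\beta(s)$, analytic in $1/s$ for $s$ above some $s_*$, with $\beta(\infty)=(1,\tfrac12,0)$. This follows from the implicit function theorem. Define $\Psi(s)=\beta_3(s)^2$, so that $\Psi(s)\sim9/s^2$. With $c_j=c_j^++c_j^-$, the module has the equilibrium
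\begin{equation}\label{eq:equil}
b=r\,\beta\Big(s+\sum_jc_jx_j^2\Big),\qquad y_j^\pm=\pm\frac{rc_j^\pm}{6\nu}\,x_jb_3 .
\end{equation}

We claim that, if $s_*$ is a large enough absolute constant, this equilibrium is linearly stable modulo phase rotation whenever
\begin{equation}\label{eq:large}
s>s_*,\qquad 36\nu^2/(r^2c_j^\pm)>s_* .
\end{equation}
Measure rates in units of $r$. Up to $O(1/s_*)$, the $(b_1,b_2)$ block of the Jacobian acts on real and imaginary parts as
\[
\begin{pmatrix}0&-2\\4&-4\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}2&-2\\4&-4\end{pmatrix},
\]
with eigenvalues $-2\pm2\ii$, $-2$ and $0$. The $(b_3,y^\pm)$ block is an antisymmetric matrix plus a diagonal one with entries below $-s_*$. Its resolvent is therefore $O(1/s_*)$ in the half-plane $\mathrm{Re}\,\lambda\ge-1$. The off-diagonal blocks are bounded by an absolute constant. Taking the Schur complement and applying Rouch\'e's theorem, we find exactly one eigenvalue in that half-plane. It is the zero eigenvalue of phase rotation, which proves the claim.

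\subsection{Approximation of the target}

Inserting Eq.~\eqref{eq:equil} into the last of Eqs.~\eqref{eq:mod} gives $\dot x=\tilde f(x)/L$, where
\[
\tilde f_j(x)=\frac{k_jx_j}{3}\sum_\alpha\Big(\frac r\nu\Big)^3(c_j^--c_j^+)\,\Psi\Big(s+\sum_lc_lx_l^2\Big).
\]
We use the argument of Ref.~\cite{Leshno}. Consider the closed span in $C^1(D)$ of the functions $\Psi(s+\sum c_lx_l^2)$ with $s>s_*$ and $c_l>0$. It contains their derivatives with respect to $c$, and the limits of these as $c\to0$. The limits are the monomials in the $x_l^2$, multiplied by derivatives of $\Psi$ at $s$. No derivative vanishes identically, because $\Psi$ is not a polynomial. The closed span thus contains all polynomials in the $x_l^2$, and hence each function $f_j/x_j$.

Approximate each $f_j/x_j$ by a finite combination, and assign one module to each term. Take $c_l^+=c_l^-$ for $l\ne j$, so that the module contributes only to component $j$. Fix the sign of the term through $c_j^--c_j^+$, and its size through $r$. Finally, multiply all the $r$ by a common small factor to ensure Eq.~\eqref{eq:large}. For some $\omega_0>0$, the field $\tilde f/\omega_0$ is then as close to $f$ in $C^1$ as we wish.

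\subsection{Trapping and expansion}

Equations~\eqref{eq:mod} are invariant under an independent phase rotation for each $A_j$ and each module. Let $\vartheta$ collect the arguments of the $A_j$ and of the $b_1$, and let $x_j=|A_j|$. Remove these phases from the module variables, and let $w$ be the deviation of the result from Eq.~\eqref{eq:equil}. The equations for $(x,w,\vartheta)$ are smooth in $1/L$ and do not contain $\vartheta$. They have the form
\[
\dot x=L^{-1}\big(\tilde f(x)+O(|w|)\big),\qquad \dot w=J(x)w+O(|w|^2+L^{-1}),
\]
where all eigenvalues of $J(x)$ have negative real part.

Let $M_x$ be the positive quadratic form that solves $J^TM+MJ=-I$. Then $\frac{\dd}{\dd t}M_x(w)=-|w|^2+O(|w|^3+|w|/L)$. Choose first $C_0$ and then $L$ large. The set
\[
\cT=\{x\in D,\ M_x(w)\le C_0^2/L^2\}
\]
is a trap, and the bound on $\dot x$ holds with $\omega_B=\omega_0/L$.

On $\cT$ the variational equations are
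\begin{align*}
\delta\dot x&=L^{-1}\big(D\tilde f+O(L^{-1})\big)\delta x+O(L^{-1})\,\delta w,\\
\delta\dot w&=\big(J+O(L^{-1})\big)\delta w+O(L^{-1})\,\delta x,\qquad
\delta\dot\vartheta=O(|\delta x|+|\delta w|).
\end{align*}
If $f$ is $m$-expanding, put $Q^B=Q_x(\delta x)-M_x(\delta w)-\theta|\delta\vartheta|^2$ and $\kappa_B=\kappa\omega_B$. Then $\dot Q^B-2\kappa_BQ^B$ is at least
\[
\frac cL|\delta x|^2-\frac CL|\delta x||\delta w|+\frac12|\delta w|^2+2\kappa_B\theta|\delta\vartheta|^2-C\theta|\delta\vartheta|(|\delta x|+|\delta w|).
\]
This is positive definite if first $L$ is large and then $\theta>0$ is small. Proposition~\ref{pr:B} is proved.

From now on its data are fixed. Constants may depend on them, but not on the new small parameter $\ep$, nor on $g$ or $N$.

\section{Phase oscillators: proof of Theorem~\ref{th:KD}}

\subsection{The coupling function}

By truncation we may assume that $G^0$ is a trigonometric polynomial. We drop its mean, which only rotates the density. Take $k_0$ larger than its degree, and define $G^1$ by $G^1_0=0$ and
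\begin{equation}\label{eq:crit}
G^1_k=1+\ii\ep\ell_k/k\quad(k\in\pm K),\qquad G^1_k=a(k)/(\ii k)\quad\text{for the other }k\ne0 .
\end{equation}
We call the modes in $\pm K$ \emph{critical}, and the other nonzero modes \emph{damped}. The function $G^1$ is smooth, uniformly in $\ep\le1$. Hence $G^0+\tau G^1$ lies in the given neighbourhood for some fixed small $\tau>0$.

After rescaling time we work with $G=G^1+G^0/\tau$. The damped modes satisfy $\mathrm{Re}(\ii kG_k)\ge a(k)$ and $|G_k|\le Ca(k)$. In a frame moving with unit speed, the velocity field is $v=G*P-1$, and
\begin{equation}\label{eq:modes}
\dot P_k=\ii k(1-G_k)P_k-\ii k\sum_{l\ne0,k}G_lP_lP_{k-l}.
\end{equation}

\subsection{Persistence for all times}

Put $u_k=P_k/\ep$ for critical $k$. Let $\mathcal U$ be the set where $u$ is interior to $\cT$ and the supremum of $|P_k|a(k)^{-8}$ over damped $k$ is less than $\ep^2$. We show that solutions starting in $\mathcal U$ always satisfy
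\begin{equation}\label{eq:boot}
u\in\cT,\qquad |P_k|\le\ep^{3/2}a(k)^4\quad\text{for all damped }k .
\end{equation}
The main estimate is proved in Appendix~\ref{app:high}.

\begin{lemma}\label{le:high}
Let $\ep$ be small and $P(0)\in\mathcal U$.

(i) As $|k|\to\infty$, $P_k/a(k)^4\to0$ uniformly on bounded time intervals.

(ii) If Eq.~\eqref{eq:boot} holds on $[0,T]$, then $|P_\lambda|\le\frac12\ep^{3/2}a(\lambda)^4$ on $[0,T]$ for all integers $\lambda>\lambda_0:=\log^4(1/\ep)$.
\end{lemma}

While the bound on the damped modes holds, Eq.~\eqref{eq:modes} gives
\begin{equation}\label{eq:slow}
\dot u=\ep\,\big[B(u)+O(\ep^{1/2})\big]
\end{equation}
near $\cT$, so $u$ cannot leave $\cT$. For damped $|k|\le\lambda_0$, the same equation gives $|P_k|\le C\ep^2\lambda_0/a(\lambda_0)$. This is at most $\frac12\ep^{3/2}a(k)^4$, since $\lambda_0a(\lambda_0)^{-5}=\ep^{-o(1)}$. Part (ii) of the lemma gives the same improvement for the remaining modes.

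By part (i), the supremum of $|P_k|/a(k)^4$ over damped $k$ is continuous in time. It can therefore never reach $\ep^{3/2}$, and Eq.~\eqref{eq:boot} holds forever. It implies the stated bounds on $P$. Equation~\eqref{eq:slow} gives Eq.~\eqref{eq:real}, with $\Lambda=L/\ep$ and $\omega=\tau\ep\omega_B$ in the original time.

\subsection{Growth of perturbations}

A perturbation of zero mean obeys $\partial_t\delta P=\cL\,\delta P:=-\partial_\phi(v\,\delta P+P\,G*\delta P)$. Let $\Pi_K$ be the projection on the critical modes. Write $p=\Pi_K\delta P$, $y=\delta P-p$ and
\[
\cE=\sum_ka(k)|y_k|^2,\qquad \mathcal N=\|\delta P\|_2 .
\]
By Eq.~\eqref{eq:boot}, both $P-1$ and $v+1$ equal $\ep u+O(\ep^{3/2})$ in $C^1$. Multiplication by $u$ links the critical modes only to modes with $|k|\le2\max K$, and on those $|y_k|\le C\cE^{1/2}$. Hence
\[
\dot p=\ep\,DB(u)\,p+O(\ep\cE^{1/2}+\ep^{3/2}\mathcal N).
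\]

Transport by $v$ conserves $\langle y^2/P\rangle$, so
\[
\frac12\frac{\dd}{\dd t}\Big\langle\frac{y^2}P\Big\rangle
=-\langle y\,G'*y\rangle-\Big\langle\frac{y\,\partial_\phi P}{P}\,G*y\Big\rangle
+\Big\langle\frac yP\,(1-\Pi_K)\cL p\Big\rangle-\Big\langle\frac yP\,\Pi_K\cL y\Big\rangle .
\]
The first term is at most $-\cE$. The second is $O(\ep\cE^{1/2}\mathcal N)$, because $\|G*y\|_2\le C\cE^{1/2}$. The third is $O(\ep\cE^{1/2}\mathcal N+\ep^{3/2}\mathcal N^2)$, by the remark on multiplication by $u$. The fourth is $O(\ep^2\mathcal N^2)$, because $\Pi_K\cL y$ and $\Pi_K(y/P)$ are both $O(\ep\mathcal N)$.

For $W=Q^B_u(p)-\langle y^2/P\rangle$ and small $\ep$ we obtain
\[
\dot W-2\ep\kappa_BW\ge c\,\ep\mathcal N^2+2\cE-C\ep\cE^{1/2}\mathcal N-C\ep^{3/2}\mathcal N^2\ge0 .
\]
Take $y(0)=0$ and $p(0)$ in an $m$-dimensional subspace on which $Q^B$ is positive. Then $\mathcal N(t)\ge c\,\ee^{\ep\kappa_Bt}\mathcal N(0)$. Theorem~\ref{th:KD} is proved.

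\section{Pulse-coupled networks: proof of Theorem~\ref{th:IF}}

\subsection{From the coupling function to the pulse or the neuron}

We use the correspondence of Ref.~\cite{PR} as a design rule. The coupling function that governs the spike times is
\begin{equation}\label{eq:conv}
G(\phi)=-\int\Gamma(s-\phi)S(s)\,\dd s,\qquad G_k=-\Gamma_{-k}\,\hat S(k),\qquad \hat S(k)=\int\ee^{-\ii ks}S(s)\,\dd s .
\end{equation}
In this formula $\Gamma$ is extended periodically. The function $G$ is smooth on $[0,2\pi]$ and jumps at the origin by
\[
2\pi\gamma=S_0\,[\Gamma(0)-\Gamma(2\pi)] .
\]
We need a design, affine in $\ep$, such that
\begin{equation}\label{eq:design}
\gamma>0,\qquad G_k=1+\ii\ep\ell_k/k\ \ (k\text{ critical}),\qquad \inf_{k\text{ damped}}\mathrm{Re}(\ii kG_k)>0\ \text{ at }\ep=0 .
\end{equation}

In case (b), start from $G=\pi-\phi$ on $(0,2\pi)$, for which $\ii kG_k=1$. Correct the critical modes by a trigonometric polynomial, and subtract a large constant. Then $\Gamma(\phi)=-G(2\pi-\phi)$ is positive. It defines a neuron through $U=\int_0^\phi\Gamma$. Rescaling $U$ so that the threshold is $1$ only rescales $g$.

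In case (a), take $S_0=\mathrm{sign}[F(1)-F(0)]$, so that $\gamma>0$. Integration by parts gives $-\ii k\Gamma_{-k}S_0=\gamma+O(1/k)$. Choose $k_*\ge\max K$ such that the real part of this quantity exceeds $\gamma/2$ for $k>k_*$. For $1\le k\le k_*$, prescribe $G_k=1$ if $k\in K$ and $\ii kG_k=1$ otherwise.

Since $\Gamma_{-k}\ne0$, these values are attained when $S_1$ is a suitable real trigonometric polynomial of degree $k_*$, restricted to $(0,2\pi)$. Its constant term is free, and we choose it so that $S_0S_1>0$ on $[0,2\pi]$.

Now multiply $S_1$ by a smooth cutoff with values in $[0,1]$, compactly supported in $(0,2\pi)$ and equal to one on $[h,2\pi-h]$. Every $\hat S(k)$ changes by $O(h)$, uniformly in $k$. For small $h$, the linear map from the polynomial to the $\hat S_1(k)$ with $|k|\le k_*$ keeps a bounded inverse. An $O(h)$ correction of the polynomial therefore restores the prescribed values, and $\mathrm{Re}(\ii kG_k)>\gamma/4$ for $k>k_*$. Fix such an $h$. A last correction, proportional to $\ep$, gives Eq.~\eqref{eq:design}. Neither correction changes the sign of $S_1$.

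\subsection{The spike times as an Euler scheme}

Assume $g+1/N\le\ep^3$; this fixes $g_0$ and $N_0$. Put $\theta_j(n)=t_{nN+j}-(2\pi+gG_0)n$. The shift absorbs the mean of $G$, which we subtract from now on. Encode a round by the periodic function
\[
\xi(s)=\theta_j-s\qquad\text{for }\ 2\pi j/N\le s<2\pi(j+1)/N .
\]
Then $R_k=|Z_k(\xi)|$, where $Z_k(\xi)=\langle\ee^{-\ii k(s+\xi)}\rangle$. Label the initial phases in decreasing order, and define $\xi^{\rm in}$ in the same way from $\theta_j=2\pi-\phi_j(0)$.

Let $\hat G$ be the smooth extension of $G|_{(0,2\pi)}$ to $\mathbb R$ given in Appendix~\ref{app:spike}. Define a smooth map of $L^\infty$ into itself by
\[
\cV(\xi)(s)=\frac1{2\pi}\int_0^{2\pi}\hat G\big(r+\xi(s)-\xi(s-r)\big)\,\dd r .
\]
Below, $\delta\xi$ denotes the response to an infinitesimal change of the initial phases. Appendix~\ref{app:spike} proves the following.

\begin{lemma}\label{le:spike}
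Fix $C_1$ and let $\ep$ be small. Suppose the cyclic gaps between the initial phases lie in $(3\pi/2N,5\pi/2N)$. Then $\xi(1)=\xi^{\rm in}+O(g)$ and $\delta\xi(1)=\delta\xi^{\rm in}+O(g)\|\delta\xi^{\rm in}\|_\infty$.

Suppose also that each of $\xi(1),\dots,\xi(n)$ is within $2C_1\ep$ of a constant. Then the neurons fire in cyclic order through round $n+1$, with gaps in $[\pi/N,3\pi/N]$, and
\begin{align*}
\xi(n+1)&=\xi(n)+g\cV(\xi(n))+O(g\ep^3),\\
\delta\xi(n+1)&=\delta\xi(n)+gD\cV(\xi(n))\,\delta\xi(n)+O(g\ep^3)\|\delta\xi(n)\|_\infty .
\end{align*}
All errors are in the supremum norm.
\end{lemma}

\subsection{Persistence for all times}

Split $\xi=\xi_0+p+y$ into its mean, critical part and damped part. The map $\cV$ does not depend on $\xi_0$. It satisfies $\cV(0)=0$ and $D\cV(0)=-\mathcal A$, where $\mathcal A$ has the symbol $\ii kG_k$.

The operator $\mathcal A-\gamma$ is a convolution with a bounded function, so it is compact on $L^\infty$. By Eq.~\eqref{eq:design}, at $\ep=0$ the spectrum of $\mathcal A$ on the damped subspace lies in the open right half-plane. On that subspace we use the equivalent norm $\|y\|=\sup_{t\ge0}\ee^{2ct}\|\ee^{-t\mathcal A}y\|_\infty$, computed at $\ep=0$ with a small $c>0$. For small $\ep$ it gives
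\begin{equation}\label{eq:contract}
\|(1-g\mathcal A)y\|\le(1-cg)\|y\| .
\end{equation}

Let $Z=\sum_{k\in\pm K}Z_k\ee^{\ii ks}$. For critical $k$, define a remainder $\varrho_k$ by
\begin{equation}\label{eq:rem}
DZ_k(\xi)\,\cV(\xi)=-\ii kG_kZ_k-\ii k\,(Z\;G*Z)_k+\varrho_k(\xi).
\end{equation}
It is smooth on $L^\infty$ and satisfies $\varrho_k(\xi)=\ee^{-\ii k\xi_0}\varrho_k(p+y)$. It has no constant or linear term at $\xi=0$, because
\begin{equation}\label{eq:Zp}
\ee^{\ii k\xi_0}Z_k=-\ii kp_k+O(\|p+y\|_\infty^2).
\end{equation}
It also has no term quadratic in $p$ alone. Indeed, for small $\xi=p$ the map $s\mapsto s+p(s)$ carries the uniform density to a density $P=1+Z+O(\|p\|_\infty^2)$, and the left side of Eq.~\eqref{eq:rem} equals $-\ii k(P\,G*P)_k$.

Consider the region
\begin{equation}\label{eq:region}
u:=\big(\ee^{\ii kgn}Z_k/\ep\big)_{k\in K}\in\cT,\qquad \|p\|_\infty\le C_1\ep,\qquad \|y\|\le\ep^{3/2}.
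\end{equation}
In it, Taylor's formula gives
\begin{equation}\label{eq:rho}
\varrho_k=O(\ep^{5/2}),\qquad D\varrho_k\,\delta\xi=O\big(\ep^{3/2}\|\delta p\|_\infty+\ep\|\delta y\|+\ep^{5/2}|\delta\xi_0|\big).
\end{equation}
Lemma~\ref{le:spike} and Eq.~\eqref{eq:contract} then yield
\begin{equation}\label{eq:step}
u(n+1)=u(n)+g\ep\big[B(u(n))+O(\ep^{1/2})\big],\qquad \|y(n+1)\|\le(1-cg)\|y(n)\|+Cg\ep^2 .
\end{equation}
Thus the first and third conditions in Eq.~\eqref{eq:region} propagate. The second propagates by Eq.~\eqref{eq:Zp}, if $C_1$ is large in terms of $\cT$, because $p$ changes only by $O(g)$ in one round.

Choose an open set $\cT_0$ whose closure is interior to $\cT$ and whose image in $D$ is $\eta/4$-dense. Let $\mathcal U$ consist of the initial phases that satisfy the gap condition of Lemma~\ref{le:spike} and for which $\xi^{\rm in}$ has $u\in\cT_0$, $\|p\|_\infty<C_1\ep/2$ and $\|y\|<\ep^{3/2}/2$. This set is open.

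For every $u$ in a fixed compact subset of $\cT_0$, the set $\mathcal U$ contains the configuration whose $\theta_j$ are the $(j+\frac12)/N$ quantiles of the density $1+\ep u$. Indeed, that configuration has $Z_k=\ep u_k+O(1/N)$ and $y=O(\ep^2)$. So the initial values of $x$ are $\eta$-dense in $D$.

Solutions starting in $\mathcal U$ satisfy Eq.~\eqref{eq:region} at $n=1$, and hence forever. Equation~\eqref{eq:step} gives Eq.~\eqref{eq:real} with $\Lambda=L/\ep$ and $\omega=g\ep\omega_B$.

\subsection{Growth of perturbations}

Put $\zeta_k=\ee^{\ii kgn}\delta Z_k$ for critical $k$, and $\mathcal N^2=|\zeta|^2+\|\delta y\|^2+\ep|\delta\xi_0|^2$. The definition of $Z_k$ gives $\ee^{\ii k\xi_0}\delta Z_k=-\ii k\,\delta p_k+O(\ep)\|\delta\xi\|_\infty$, so $\|\delta p\|_\infty\le C\mathcal N$. By Lemma~\ref{le:spike} and Eqs.~\eqref{eq:contract}, \eqref{eq:rem} and \eqref{eq:rho},
\begin{align*}
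\zeta(n+1)&=\zeta+g\ep\,DB(u)\,\zeta+g\,O(\ep\|\delta y\|+\ep^{3/2}\mathcal N),\\
\|\delta y(n+1)\|&\le(1-cg)\|\delta y\|+Cg\ep\mathcal N,\qquad
\delta\xi_0(n+1)=\delta\xi_0+O(g\ep\mathcal N),
\end{align*}
with the right sides taken at round $n$. Hence $W=Q_u^B(\zeta)-\|\delta y\|^2-\ep|\delta\xi_0|^2$ satisfies
\[
\frac{W(n+1)-(1+2g\ep\kappa_B)W(n)}{g}\ge c'\ep\mathcal N^2+c'\|\delta y\|^2-C\ep\|\delta y\|\mathcal N-C\ep^{3/2}\mathcal N^2\ge0 .
\]
Take an $m$-dimensional space of critical functions $\delta p$ whose images $(-\ii k\,\ee^{-\ii k\xi_0}\delta p_k)$ form a subspace on which $Q^B$ is positive. Sample these functions at the points $2\pi j/N$ to obtain $\delta\xi^{\rm in}$. The sampling error is $O(1/N)$, so $W(1)$ is positive on this space, and it then grows geometrically. Theorem~\ref{th:IF} is proved.

\section{Summary and open problems}

Kuramoto-Daido oscillators, $\delta$-coupled oscillators and LIF neurons with shaped pulses can each approximate any finite-dimensional dynamics with a trapping region. Examples are any finite number of coexisting rhythms, and hyperbolic chaos with any number of unstable directions. In this sense the agreement found in Ref.~\cite{PR} for three regimes extends to all such dynamics.

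A finite Winfree network with smooth response and forcing functions is a flow on a torus, whatever its coupling strength. Its equations can therefore be reproduced approximately by the order parameters of a larger, weakly coupled LIF network. This does not settle whether two \emph{given} models that agree at weak coupling still agree at strong coupling.

The realization is approximate, and the collective motion is slow and of small amplitude. Theorem~\ref{th:KD} uses infinitely many harmonics and concerns only the thermodynamic limit. We do not know whether a trigonometric polynomial would suffice. Theorem~\ref{th:IF} uses the $\delta$-component of the pulse to damp short wavelengths. Its extension to LIF neurons with continuous excitatory pulses remains open.

\appendix

\section{Hyperbolic attractors}\label{app:hyp}

Let $\Phi_t$ be the flow. On the attractor, split tangent vectors into unstable and centre-stable parts, and put $Q^0(\zeta)=|\zeta^u|^2-|\zeta^{cs}|^2$. Let $\kappa>0$ be smaller than the expansion rate. For large $T$, the form $\ee^{-2\kappa T}\Phi_T^*Q^0-Q^0$ is positive definite. Replace $Q^0$ by a close smooth approximation, and set
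\[
Q=\int_0^T\ee^{-2\kappa t}\,\Phi_t^*Q^0\,\dd t .
\]
Then $Q$ is positive on the unstable spaces, and $\dot Q-2\kappa Q=\ee^{-2\kappa T}\Phi_T^*Q^0-Q^0$. By continuity, the vector field is $m$-expanding on a neighbourhood of the attractor.

\section{The high harmonics}\label{app:high}

\subsection{Proof of Lemma~\ref{le:high}(i)}

Smooth solutions exist globally by the method of characteristics. Let $M_n$ be the supremum of $|\partial_\phi^nP|$ for $0\le t\le T$. We have $|\partial_\phi v|\le C$, and $|\partial_\phi^jv|\le\|G''\|_\infty M_{j-2}$ for $j\ge2$. Differentiating the continuity equation $n$ times and applying Gronwall's inequality along characteristics gives
\[
M_n\le C_T^{\,n+1}\Big(\|\partial_\phi^nP(0)\|_\infty+\max_{i+j=n-1}M_iM_j\Big).
\]
The initial term is at most $C\sup_{s\ge1}s^{n+2}a(s)^8=C\exp[(n+2)^3/432]$. When $i+j=n-1$, we have $(i+1)^2+(j+1)^2\le(n+1)^2-2n$. Induction therefore yields
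\[
M_n\le\exp\big[n^3/432+C'_T(n+1)^2\big].
\]
Use $|P_k|\le M_n|k|^{-n}$ with $n=\lfloor12\sqrt{\log|k|}\rfloor$. This gives $|P_k|\le(2|k|)^{C''_T}a(k)^8=o(a(k)^4)$.

\subsection{Proof of Lemma~\ref{le:high}(ii)}

Fix $\lambda>\lambda_0$, which is large when $\ep$ is small. Write
\[
a_\lambda=a(\lambda),\qquad \mu=\ep^{3/2}a_\lambda^4,\qquad I=[\lambda/4,4\lambda],\qquad |h|_1=\sum_k|h_k| .
\]
As $\lambda\to\infty$,
\begin{equation}\label{eq:slowvar}
a(s)=\lambda^{o(1)}a_\lambda,\quad |sa'(s)|\le\lambda^{o(1)}a_\lambda\quad\Big(\frac\lambda{16}\le s\le16\lambda\Big),\qquad
\sum_{|k|>\sqrt\lambda/2}a(k)^4\le\lambda^{-10}a_\lambda .
\end{equation}
The last bound holds because $4\cdot2^{-3/2}>1$. We call a quantity \emph{negligible} if it is $O(\lambda^C\ee^{-c\sqrt\lambda})$. Since $\lambda>\lambda_0$, such a quantity is smaller than $\lambda^{-10}a_\lambda\mu$.

\emph{A moving coordinate.} Let $\Pi$ be the projection on $|k|\le\sqrt\lambda$, and put $\rho=\Pi P$, $q=P-\rho$. Define $\sigma(\phi,t)$ by the compatible equations
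\[
\partial_\phi\sigma=\rho,\qquad \partial_t\sigma=-\Pi(vP).
\]
The functions $e_n=\ee^{\ii n\sigma}$ form an orthonormal basis for the product $(h,h')_\rho=\langle\rho\,h\,\overline{h'}\rangle$. They are eigenfunctions of the self-adjoint operator $\cD=-\ii\rho^{-1}\partial_\phi$, with eigenvalues $n$.

By Eq.~\eqref{eq:boot}, $|\rho-1|\le1/100$ in the strip $|\mathrm{Im}\,\phi|\le\lambda^{-1/2}$. Shifting the contour gives, for $h=1$, $\rho$ or $\partial_\phi\rho$,
\begin{equation}\label{eq:loc}
|(he_n)_k|\le C\exp\big[-\lambda^{-1/2}\big(|k-n|-|n|/100\big)\big].
\end{equation}
For $\lambda/2\le n\le2\lambda$, the part of $he_n$ with frequencies outside $I$ is thus negligible.

\emph{Equations for the coefficients.} Put $c_n=\langle q\bar e_n\rangle$. For $n\ne0$ this equals $\langle P\bar e_n\rangle$, so the continuity equation gives exactly
\[
\dot c_n=-\ii n\,\big\langle P\,[v\rho-\Pi(vP)]\,\bar e_n\big\rangle .
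\]
We have $v\rho-\Pi(vP)=\rho\,G*q+r$, where
\[
r=(1-\Pi)(\rho\,\Pi v)-\Pi(q\,\Pi v+P\,G*q).
\]
The polynomial $r$ has degree at most $2\sqrt\lambda$. Each of its terms contains a mode of $P$ above $\sqrt\lambda/2$, so $|r|_1+|q|_1\le C\lambda^{-10}a_\lambda$. Using $-\ii n\rho\bar e_n=\partial_\phi\bar e_n$, we get
\begin{equation}\label{eq:cn}
\dot c_n=-\langle\rho\,(G'*q)\,\bar e_n\rangle-\langle\partial_\phi\rho\,(G*q)\,\bar e_n\rangle-\ii n\,\big\langle[\rho r+qr+q\rho\,G*q]\,\bar e_n\big\rangle .
\end{equation}

We estimate these terms in $\ell^2$ over $\lambda/2\le n\le2\lambda$. In the square bracket, $\rho r$ has no frequencies in $I$. A contribution of the other two products to a frequency in $I$ contains a mode of $q$ above $\lambda/16$, which is at most $\lambda^{o(1)}\mu$, and another factor $q$ or $r$. The coefficients of the bracket in $I$ are therefore at most $\lambda^{-9}a_\lambda\mu$, and the last term of Eq.~\eqref{eq:cn} is $O(\lambda^{-7}a_\lambda\mu)$.

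In the first two terms, Eq.~\eqref{eq:loc} lets us replace $q$ by its part $q_I$ with frequencies in $I$, with a negligible error. We have $\|q_I\|_2\le\lambda^{1/2+o(1)}\mu$, and $G_k=a(k)/(\ii k)$ on $I$. By Bessel's inequality, the second term is at most $\lambda^{-1/2+o(1)}a_\lambda\mu$.

Let $\tilde a$ equal $a$ on $I$, and extend it continuously by constants on both sides. Let $\tilde A$ be the corresponding Fourier multiplier. Put $Yh=\tilde A(\rho h)$ and $w=q_I/\rho$. We have shown that
\begin{equation}\label{eq:cn2}
\dot c_n=-(Yw,e_n)_\rho+O_{\ell^2}\big(\lambda^{-1/2+o(1)}a_\lambda\mu\big).
\end{equation}

\emph{Two properties of $Y$.} First, $Y$ is positive:
\begin{equation}\label{eq:pos}
(Yh,h)_\rho=\sum_k\tilde a(k)\,|(\rho h)_k|^2\ge\tfrac12a(4\lambda)\|h\|_\rho^2 .
\end{equation}
Second, $\|[\cD,Y]\|\le\lambda^{o(1)}a_\lambda$. To see this, write $[\cD,Y]=[\cD,\tilde A]\rho+\tilde A[\cD,\rho]$, where $[\cD,\rho]=-\ii\,\partial_\phi\rho/\rho$ is bounded. The Fourier matrix of $[\cD,\tilde A]$ is $(1/\rho)_{k-l}\,l\,[\tilde a(l)-\tilde a(k)]$. By Eq.~\eqref{eq:slowvar}, both $\tilde a$ and the Lipschitz constant of $s\tilde a(s)$ are at most $\lambda^{o(1)}a_\lambda$. The entries are thus at most $\lambda^{o(1)}a_\lambda|k-l|\,|(1/\rho)_{k-l}|$. They are summable in $k-l$, because $1/\rho$ is bounded in $C^2$.

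Take a smooth real function $\chi$, supported in $(\frac12,2)$ and equal to one on $[\frac34,\frac54]$, and put $X=\chi(\cD/\lambda)$. Write $\chi$ as a Fourier integral and use $\|[\ee^{\ii s\cD},Y]\|\le|s|\,\|[\cD,Y]\|$. This gives
\begin{equation}\label{eq:comm}
\|[X,Y]\|\le\lambda^{-1+o(1)}a_\lambda .
\end{equation}

\emph{Conclusion.} Let $z=\sum_n\chi(n/\lambda)c_ne_n$. It differs negligibly from $Xw$, and $\|z\|_\rho^2=\sum\chi(n/\lambda)^2|c_n|^2$. Since $XYw=YXw+[X,Y]w$, Eqs.~\eqref{eq:cn2}--\eqref{eq:comm} give
\[
\frac12\frac{\dd}{\dd t}\|z\|_\rho^2\le-\frac12a(4\lambda)\|z\|_\rho^2+\lambda^{-1/2+o(1)}a_\lambda\mu\,\|z\|_\rho .
\]
The definition of $\mathcal U$ implies $\|z(0)\|_\rho\le\mu/\lambda$. Hence $\|z\|_\rho\le\lambda^{-1/2+o(1)}\mu$ on $[0,T]$, uniformly in $T$.

Finally, $P_\lambda=\sum_nc_n(\rho e_n)_\lambda$ and $\sum_n|(\rho e_n)_\lambda|^2=1$. The terms with $|n-\lambda|\le\lambda/4$ contribute at most $\|z\|_\rho$. The others are negligible, by Eq.~\eqref{eq:loc} and $|c_n|\le1$. Thus $|P_\lambda|\le\mu/2$.

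\section{The spike-time recursion}\label{app:spike}

Here we prove Lemma~\ref{le:spike}. Only phases near $[0,2\pi]$ occur, so we regard $\Gamma$ as a smooth, nonperiodic function on $\mathbb R$, bounded together with its derivatives. Between spikes,
\[
\dot\phi=1+\frac gN\,\Gamma(\phi)\sum_lS_1(t-t_l).
\]
At a spike, every phase jumps by $(gS_0/N)\Gamma(\phi)+O(g^2/N^2)$, with the error bounded in $C^1$. Put $d_l=t_{l+1}-t_l$.

\subsection{Firing order}

While the firing is cyclic, at most $3N$ pulses act on a neuron during one cycle. Its speed is then $1+O(g)$, and the phase map over any part of the cycle is a translation up to $O(g)$ in $C^1$.

Consider two consecutive neurons whose phase gap is comparable to $1/N$. They receive the same input, so the gap changes by a factor $1+O(g)$ before the leader fires. The next kick is $O(g/N)$ and cannot push the follower over the threshold. The phase gap before this passage, the time between the two spikes, and the phase gap afterwards all agree up to factors $1+O(g)$.

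Thus, as long as the previous gaps lie in $[\pi/N,3\pi/N]$, the order is preserved and
\begin{equation}\label{eq:rough}
d_{l+N}=(1+O(g))\,d_l,\qquad |t_{l+N}-t_l-2\pi|\le C_2g .
\end{equation}
For the same reason, the first $N$ time gaps equal the initial phase gaps up to factors $1+O(g)$. Since $S_1$ has compact support in $(0,2\pi)$, pulses with $l\le i-N$ are over by the time $t_i$.

\subsection{Expansion of the next spike time}

Consider histories $(t_{i-N},\dots,t_{i+N-1})$ that have gaps in $[\pi/N,3\pi/N]$ and obey the second bound in Eq.~\eqref{eq:rough}. They form a convex set. On it, define $t_{i+N}$ as follows. Start at phase zero at time $t_i$, apply all the inputs up to $t_{i+N-1}$ while ignoring the threshold, and then follow the smooth equation, forward or backward, to phase $2\pi$. This is a smooth function of the history. On an actual solution it is the next spike time.

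The correction $\psi(t)=\phi(t)-(t-t_i)$ satisfies
\begin{align*}
\psi(t)={}&\frac{gS_0}N\sum_{l}\big[\Gamma(t_l-t_i+\psi(t_l^-))+O(g/N)\big]\\
&+\frac gN\sum_l\int_{t_i}^t\Gamma(s-t_i+\psi(s))\,S_1(s-t_l)\,\dd s ,
\end{align*}
where the first sum is over the kicks already applied. The weights add up to $O(g)$, so $\psi=O(g)$.

Differentiate this identity with respect to the history. Moving the discontinuity of $\psi$ at $t_l$ changes the integral term by $O(g^2/N)|\delta t_l|$. All other terms again have total weight $O(g)$. Hence the variations of $\psi(t)$ between kicks, and those of the $\psi(t_l^-)$, are $O(g)\max|\delta t_l|$.

We may therefore drop $\psi$ on the right side, and replace the final time $t_{i+N}=t_i+2\pi-\psi(t_{i+N})$ by $t_i+2\pi$. With $H(r)=\int_0^{2\pi}\Gamma(s)S_1(s-r)\,\dd s$, this gives
\begin{equation}\label{eq:next}
t_{i+N}=t_i+2\pi-\frac gN\Big[S_0\sum_{l=i}^{i+N-1}\Gamma(t_l-t_i)+\sum_{l=i-N}^{i+N-1}H(t_l-t_i)\Big]+O(g^2).
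\end{equation}
The variation of the remainder is $O(g^2)\max|\delta t_l|$. In particular,
\begin{equation}\label{eq:roughvar}
\delta t_{i+N}-\delta t_i=O(g)\max_{i-N\le l<i+N}|\delta t_l| .
\end{equation}

The same $O(g)$ bounds on $\psi$ and its variation hold in rounds $0$ and $1$, where some pulses are absent and the neurons start from their initial phases. They give the first statement of the lemma. From Eq.~\eqref{eq:roughvar} we then get, by induction on $n$,
\[
\|\delta\xi(n\pm1)-\delta\xi(n)\|_\infty\le Cg\,\|\delta\xi(n)\|_\infty .
\]

Define $\hat G(2\pi-r)=-S_0\Gamma(r)-H(r)-H(r-2\pi)-G_0$. On $(0,2\pi)$ this is the function in Eq.~\eqref{eq:conv} minus its mean. For $i$ in round $n\ge1$, replace each $t_l$ in the sums of Eq.~\eqref{eq:next} by the spike time of the same neuron in round $n$, shifted by $0$ or $\pm2\pi$. The error is $O(g^2)$, and its variation is $O(g^2)\|\delta\xi(n)\|_\infty$. The resulting increment of $\xi$ is $g\cV(\xi(n))$, except for the neuron's own term, which is $O(g/N)$ and has zero variation. This proves both recursions.

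\subsection{The gaps}

For $i<2N$, Eq.~\eqref{eq:rough} keeps $d_i$ in $[\pi/N,3\pi/N]$. For $i\ge N$, subtract Eq.~\eqref{eq:next} from the same equation for $i+1$. The two histories differ by the gaps, which are $O(1/N)$. By convexity, the remainders differ by $O(g^2/N)$. Using Eq.~\eqref{eq:rough}, we get
\[
d_{i+N}-d_i=\frac gN\sum_{l=i}^{i+N-1}\hat G'(2\pi-t_l+t_i)\,(d_i-d_l)+O(g\ep^3/N).
\]
The hypothesis on $\xi$ gives $t_l-t_i=2\pi(l-i)/N+O(\ep)$. Since $\int_0^{2\pi}\hat G'=-2\pi\gamma$, the mean of $\hat G'$ over these points is $-\gamma+O(\ep)$. The sum weighted by $d_l$ is a Riemann sum, equal to $-2\pi\gamma+O(\ep^3)$. Therefore
\[
d_{i+N}-\frac{2\pi}N=(1-g\gamma)\Big(d_i-\frac{2\pi}N\Big)+O\Big(\frac{g\ep}N\Big).
\]
For small $\ep$ this preserves $|d_i-2\pi/N|\le\pi/N$. The induction on the spikes closes, and Lemma~\ref{le:spike} is proved.

\end{document}
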